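# Support Constraints in the Long-Run Limit of Two-Scale Controlled PDMP

Claude

*Autonomous unpublished manuscript*

We study a controlled piecewise deterministic Markov process whose slow component moves continuously in a compact convex set, with inward drift at the boundary, and whose fast component is a finite irreducible chain with rates of order $1/\varepsilon$. The discount either vanishes like $e^{-\beta/\varepsilon}$ or is zero. On such horizons averaging can give the wrong value. We construct a compact set $S_\beta$ from two Hamiltonians. Every limit of occupation measures is an averaged stationary measure supported in $S_\beta$, and every measure that meets these conditions with a positive margin is such a limit. If the drift contains an additive control of small amplitude $\alpha$, then, for all but countably many $\alpha$, the problem converges to the averaged linear program restricted to $S_\beta$. Nothing is assumed about the attractors of the averaged system, and the noise may be degenerate.

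## 1. Introduction

The purpose of this paper is to determine which stationary regimes a controller can sustain in a rapidly switching piecewise deterministic Markov process (PDMP). Goreac and Serea [1] treat two-scale PDMP through their sets $\Theta^\varepsilon$ of occupation measures. They fix the discount, assume that the values converge, and derive support conditions for asymptotic optimality. The gene networks behind that work, such as temperate viruses [2], are metastable, and their long-run behavior is of particular interest. When the horizon grows with the switching rate, rare fluctuations decide where the process spends its time. The averaged system does not record them.

We show that their effect is a support constraint. Let the discount be $e^{-(\beta+o(1))/\varepsilon}$, with $\beta=\infty$ standing for the stationary problem. Let $\Theta_\beta$ be the set of averaged stationary measures carried by a compact set $S_\beta$, which we construct by a deterministic iteration. Let $\Theta^\delta_\beta$ be the same set defined with a margin $\delta$. Under the assumptions of Section 2, Theorems 4.1 and 4.2 state that
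$$\bigcup_{\delta>0}\Theta_\beta^\delta\ \subset\ \liminf_{\varepsilon\to0}\Theta^\varepsilon\ \subset\ \limsup_{\varepsilon\to0}\Theta^\varepsilon\ \subset\ \Theta_\beta .$$
The last inclusion can be strict. However, if an additive control of small amplitude $\alpha$ is available, then $\Theta^\varepsilon$ converges to $\Theta_\beta$ for all but countably many $\alpha$. For every system, $\Theta_\beta$ is exactly what one obtains by letting $\varepsilon\to0$ and then $\alpha\to0$ (Theorem 4.3). The control may act on both the drift and the rates, and both may depend on the slow state. Unlike [1], we allow neither slow jumps nor a fast flow.

Without control, this selection problem belongs to the theory of Freidlin and Wentzell [3], whose formulas assume finitely many recurrent classes. For fast switching, large deviations and transitions between attractors are studied in [4,5]. With control, the closest results concern escape from one domain, which leads to a differential game [6,7], and selection among finitely many hyperbolic equilibria by a weak control with quadratic cost [8]; see also [9]. Averaging of controlled systems is known for a fixed discount [10], and for ergodic costs when the slow noise persists [11]. To our knowledge, the limit of the occupation measure sets on metastable horizons has not been identified before. The difficulty is that one control must make some transitions likely while keeping others unlikely, and must also recover from its own failures.

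Section 2 gives the model and the linear programs. Section 3 constructs $S_\beta$. Section 4 proves the main results and solves an example. We borrow chains with small jumps from Conley [12], and the aiming argument of Lemma 4.1 from Krasovskii and Subbotin [13].

## 2. Controlled Switching Processes and Standing Assumptions

Let $K\subset\mathbb R^N$ be compact and convex with nonempty interior, $I$ a finite set of regimes, and $U$ a compact metric space. For $\varphi\in C^1(K\times I)$, put
$$\mathcal U^{u;\varepsilon}\varphi=f(x,i,u)\cdot\nabla\varphi(x,i)+\tfrac1\varepsilon Q^u\varphi,\qquad Q^u\varphi=\sum_{j\neq i}q_{ij}(x,u)\big(\varphi(x,j)-\varphi(x,i)\big).$$
A *controlled process* $(X,Y)$ is a solution of the martingale problem for this generator, with an adapted relaxed control. Functions of $u$ are integrated against that control.

### 2.1. Standing Assumptions

**(A1)** The functions $f$ and $q_{ij}\ge0$ are continuous, and Lipschitz in $x$ uniformly in $u$.

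**(A2)** Each $q_{ij}$ is identically zero or everywhere positive. The positive ones form a strongly connected graph on $I$.

**(A3)** For some $\delta_0>0$, $f(x,i,u)\cdot n\le-\delta_0|n|$ for all $x\in\partial K$, all outward normals $n$ at $x$, and all $i,u$.

**(A4)** Either the discount $\lambda=\lambda_\varepsilon$ is positive, $\lambda\to0$ and $-\varepsilon\log\lambda\to\beta\in[0,\infty)$, or $\lambda\equiv0$ and $\beta=\infty$.

We fix $z_0=(x_0,i_0)$ and positive bounds $\bar v\ge|f|$ and $\bar q\ge\sum_jq_{ij}$. Constants $C$ depend only on the data.

### 2.2. Linear Programming Tools

For a continuous cost $g$ on $K\times I\times U$, set
$$\Theta^\varepsilon=\Big\{\gamma\in\mathcal P(K\times I\times U):\int\big[\mathcal U^{u;\varepsilon}\varphi+\lambda(\varphi(z_0)-\varphi)\big]d\gamma=0\ \ \forall\varphi\in C^1\Big\},\qquad \Lambda_g^\varepsilon=\min_{\gamma\in\Theta^\varepsilon}\int g\,d\gamma .$$
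The set $\Theta^\varepsilon$ is nonempty, convex and compact. By (A3) the generator satisfies the positive maximum principle, so the representation theorems of [14,15] apply:

- If $\lambda>0$, then $\Theta^\varepsilon$ consists of the normalized discounted occupation measures of controlled processes started at $z_0$.
- If $\lambda=0$, it consists of the state-control marginals of stationary controlled processes.

Thus $\Lambda^\varepsilon_g$ is the normalized discounted value, or the best stationary cost. The minimax theorem gives
$$\Lambda_g^\varepsilon=\sup_{\varphi\in C^1}\ \min_{x,i,u}\big[g+\mathcal U^{u;\varepsilon}\varphi+\lambda(\varphi(z_0)-\varphi)\big].\tag{1}$$

The averaged stationary measures form the set
$$\bar\Theta=\Big\{\gamma\in\mathcal P(K\times I\times U):\int\big(f\cdot\nabla\psi+Q^u\chi\big)\,d\gamma=0\quad\forall\psi\in C^1(K),\ \chi\in C^1(K\times I)\Big\}.$$

A *feedback* is an element $a\in U^I$. Let $Q^a(x)$ be the generator matrix with rates $q_{ij}(x,a_i)$. Let $\bar f^a(x)$ and $\bar g^a(x)$ be the means of $f(x,i,a_i)$ and $g(x,i,a_i)$ under its invariant law. Put $F(x)=\operatorname{conv}\{\bar f^a(x):a\in U^I\}$.

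For $\gamma\in\bar\Theta$, let $m_\gamma$ be its $x$-marginal, and let $\bar f_\gamma,\bar g_\gamma$ be the conditional means of $f,g$ given $x$. Then
$$(\bar f_\gamma,\bar g_\gamma)(x)\in F_g(x):=\operatorname{conv}\{(\bar f^a,\bar g^a)(x):a\in U^I\}\qquad m_\gamma\text{-a.e.}\tag{2}$$
Indeed, let $k$ be a linear combination of $g$ and the components of $f$. Choose $a$ minimizing $\bar k^a(x)$, and let $\chi$ solve its Poisson equation. Then $k+Q^u\chi\ge\bar k^a(x)$ for all $i,u$, since otherwise changing one $a_i$ would lower the mean. Integrating against the conditional law of $\gamma$ gives (2).

### 2.3. Two Hamiltonians

Let $H^a(x,p)$ be the Perron eigenvalue of $Q^a(x)+\operatorname{diag}\big(p\cdot f(x,i,a_i)\big)$, and set
$$H^+=\max_aH^a,\qquad H^-=\min_aH^a .$$
By Perron–Frobenius theory, $H^a$ is convex and smooth in $p$, with derivatives jointly continuous in $(x,p,a)$. Moreover $H^a(x,0)=0$, $\nabla_pH^a(x,0)=\bar f^a(x)$, and
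$$\max_ip\cdot f(x,i,a_i)-\bar q\ \le\ H^a(x,p)\ \le\ \max_ip\cdot f(x,i,a_i).\tag{3}$$

**Lemma 2.1.** *One has $|H^a(x,p)-H^a(y,p)|\le C|x-y||p|$. For every controlled process, on the event $|X_t-x|\le\rho$,*
$$sH^-(x,p)-\Delta\le\varepsilon\log\mathbb E\big[e^{p\cdot(X_{t+s}-X_t)/\varepsilon}\,\big|\,\mathcal F_t\big]\le sH^+(x,p)+\Delta,$$
*where $\Delta=Cs(s+\rho)|p|+C_p\varepsilon$ and $C_p$ is locally bounded in $p$. If the feedback $a$ is used on $[t,t+s]$, both bounds hold with $H^a$.*

**Proof.** Let $\psi$ be a positive eigenvector for $H^a(x,p)$, and put
$$G_i(y,u)=p\cdot f(y,i,u)+\sum_jq_{ij}(y,u)(\psi_j/\psi_i-1).$$
Thus $G_i(x,a_i)=H^a(x,p)$. Along every edge of the graph, $|\psi_j/\psi_i-1|\le C|p|$. For $|p|\ge1$ this follows from the eigenvalue equation and (A2). For $|p|\le1$ it follows from the smoothness of $\psi$, which is constant at $p=0$. Hence $G_i$ is $C|p|$-Lipschitz in $y$. Since $H^a(y,p)$ lies between $\min_iG_i(y,a_i)$ and $\max_iG_i(y,a_i)$, the first claim follows.

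If $a$ attains $H^+(x,p)$, then $G_i(x,u)\le H^+(x,p)$ for all $i,u$. Otherwise, replacing $a_i$ by $u$ would increase the eigenvalue, as in [16]. Likewise, $G_i(x,u)\ge H^-(x,p)$ if $a$ attains $H^-(x,p)$. All the bounds now follow from the martingale
$$\psi_{Y_t}\exp\Big(\frac1\varepsilon\Big[p\cdot X_t-\int_0^tG_{Y_\tau}(X_\tau,u_\tau)\,d\tau\Big]\Big).\qquad\square$$

## 3. A Deterministic Construction of the Support

### 3.1. Chains, Barriers and Landscapes

Let $\Omega$ be the compact space of $\bar v$-Lipschitz paths $[0,\infty)\to K$, with locally uniform convergence. We write $\sigma_t$ for the time shift. A *move* is a pair $(\xi,T)\in\Omega\times[1,2]$. It starts at $\xi_0$ and ends at $\xi_T$.

A *$\vartheta$-chain* from $y$ to $x$ is a nonempty finite sequence of moves such that the first starts at $y$, each ends within $\vartheta$ of the start of the next, and the last ends within $\vartheta$ of $x$. We write $y\xrightarrow{\mathcal M}x$ if, for every $\vartheta>0$, such a chain can be formed with moves from the set $\mathcal M$. This relation is transitive.

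**Lemma 3.1.** *If $y_n\xrightarrow{\mathcal M_n}x_n$, $(x_n,y_n)\to(x,y)$ and $\limsup\mathcal M_n\subset\mathcal M$, then $y\xrightarrow{\mathcal M}x$.*

**Proof.** Take $\vartheta$-chains from $y_n$ to $x_n$. Along a subsequence, their first moves converge to a move in $\mathcal M$ starting at $y$. By compactness, for large $n$ every move in $\mathcal M_n$ has its endpoints within $\vartheta$ of those of a move in $\mathcal M$. Substitution gives a $3\vartheta$-chain from $y$ to $x$. $\square$

Fix a *margin* $\delta\in[0,\delta_0]$. Define the action by
$$L^\delta(x,v)=\sup_p\big[p\cdot v-H^+(x,p)+\delta|p|\big],\qquad A^\delta_{t,T}(\xi)=\int_t^TL^\delta(\xi_s,\dot\xi_s)\,ds .$$
The integrand is nonnegative, lower semicontinuous (l.s.c.) and convex in $v$. Hence the action is l.s.c. in $(\xi,t,T)$. By (3), $L^\delta\le\bar q$ wherever $L^\delta$ is finite.

A *barrier* is an l.s.c. function $W:K\to[0,\infty]$ such that
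$$H^-(y,p)+\delta|p|\le0\qquad\text{whenever }W(y)<\infty\text{ and }p\in D^-W(y).$$
Here $D^-$ is the Fréchet subdifferential, and $W$ is extended by $+\infty$ outside $K$. Constants are barriers, by (A3) and (3). Lower relaxed limits of barriers are barriers, by the usual stability of viscosity supersolutions.

For an l.s.c. function $R:K\times K\to[0,\beta]$ and $0\le\ell<\infty$, set
$$\mathcal M_\ell(R)=\big\{(\xi,T):\ R(\xi_0,\xi_t)+A^\delta_{t,T}(\xi)\le\ell\ \text{ for all }t\in[0,T]\big\}.$$
This condition is closed in $(\xi,T,\ell)$.

**Definition 3.1.** Such a function $R$ is a *landscape* with margin $\delta$ if:

**(L1)** $R(x,\cdot)$ is a barrier for every $x$;

**(L2)** $R(x,y)=\ell<\beta$ implies $y\xrightarrow{\mathcal M_\ell(R)}x$.

**Remark 3.1.** Informally, $e^{R(x,y)/\varepsilon}$ is a promised time for returning to $x$ from $y$, truncated at the horizon. Condition (L1) lets the controller keep the expectation of this time from growing exponentially. A move must be attempted from stage $t$ about $e^{A_{t,T}/\varepsilon}$ times, and each failure costs a return to $\xi_0$. So $\mathcal M_\ell(R)$ lists the moves that can be completed in time $e^{\ell/\varepsilon}$, and (L2) says that the promises can be kept.

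**Proposition 3.1.** *There is a smallest landscape $R^\delta_\beta$. It is the increasing limit of the following iteration. Put $R_0=0$, and let $R_{n+1}$ be the smallest l.s.c. function that satisfies (L1) and lies above*
$$\Phi R_n(x,y):=\beta\wedge\inf\{\ell:\ y\xrightarrow{\mathcal M_\ell(R_n)}x\}.$$

**Proof.** By Lemma 3.1, the infimum is attained when finite, and $\Phi R_n$ is l.s.c. The constant $\beta$ is an admissible majorant. The l.s.c. envelope of the infimum of all admissible majorants still lies above $\Phi R_n$. It satisfies (L1), because each of its sections is touched from above, at any given point, by a lower relaxed limit of barriers. This defines $R_{n+1}$.

The iteration preserves order. Hence $R_n$ increases and stays below every landscape. Its limit $R$ is l.s.c. and satisfies (L1). The closed sets $\mathcal M_\ell(R_n)$ decrease to $\mathcal M_\ell(R)$, so Lemma 3.1 gives (L2). $\square$

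### 3.2. The Support Condition

With $R=R^\delta_\beta$, define the compact set
$$S^\delta_\beta=\big\{x\in K:\ R(x,x)=0\ \text{ and }\ x_0\xrightarrow{\mathcal M_\beta(R)}x\big\}.\tag{4}$$
The second requirement is omitted when $\beta=\infty$. Any other landscape, inserted in (4), gives a subset of $S_\beta^\delta$. Finally, set
$$\Theta_\beta^\delta=\big\{\gamma\in\bar\Theta:\ m_\gamma(S_\beta^\delta)=1,\quad \bar B(\bar f_\gamma(x),\delta)\subset F(x)\ \ m_\gamma\text{-a.e.}\big\}.$$
We drop the superscript when $\delta=0$. By (2),
$$\Theta_\beta=\{\gamma\in\bar\Theta:\ \operatorname{supp}m_\gamma\subset S_\beta\}.$$

**Remark 3.2.** Since $\partial_pH^+(x,0)=F(x)$, the paths with zero action $A^0$ are the solutions of $\dot\xi\in F(\xi)$. For subexponential horizons ($\beta=0$), the set $S_0$ therefore consists of the points that chains of averaged trajectories reach from $x_0$.

## 4. Long Horizons. Asymptotic Optimality

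### 4.1. First Main Result: Necessity of the Support Condition

**Theorem 4.1.** *Under (A1)–(A4), $\limsup_{\varepsilon\to0}\Theta^\varepsilon\subset\Theta_\beta$.*

**Proof.** Let $\gamma_n\in\Theta^{\varepsilon_n}$ converge to $\gamma$, where $\varepsilon=\varepsilon_n\to0$. Testing with $\psi+\varepsilon\chi$ shows that $\gamma\in\bar\Theta$. We shall build a landscape with margin $0$ for which $\operatorname{supp}m_\gamma$ satisfies (4).

Let $(X,Y)$ represent $\gamma_n$. If $\lambda=0$, let $\mathbb P_n$ be the law of $X$. Otherwise, let $\mathbb P_n$ be the law of $\sigma_\tau X$, where $\tau$ is an independent exponential time of rate $\lambda$. In both cases $\mathbb P_n$ is the law of the slow part of a controlled process, its initial marginal is $m_{\gamma_n}$, and
$$\mathbb P_n\circ\sigma_t^{-1}\le e^{\lambda t}\,\mathbb P_n.\tag{5}$$
Since $\Omega$ is compact and metrizable, a subsequence of $(\mathbb P_n)$ satisfies a large deviation principle with speed $1/\varepsilon$ [17, Lemma 4.1.23]. Let $J$ be its rate function. By (5), $J(\sigma_t\xi)\le J(\xi)$. Put
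$$\mathcal N_\ell=\{J\le\ell\}\times[1,2],\qquad J_t(\xi)=\min\{J(\zeta):\zeta=\xi\text{ on }[0,t]\}.$$

*Step 1: $J_t(\xi)+A_{t,T}(\xi)\le J(\xi)$.*

Assume $J(\xi)<\infty$. The number $J_t(\xi)$ is the limiting exponent of thin tubes around $\xi|_{[0,t]}$. Chebyshev's inequality, conditioned at time $t$, and Lemma 2.1 give
$$J_{t+s}(\xi)-J_t(\xi)\ge p\cdot(\xi_{t+s}-\xi_t)-sH^+(\xi_t,p)-Cs^2|p|\qquad\text{for all }p.$$
Thus the nondecreasing function $t\mapsto J_t(\xi)$ has derivative at least $L(\xi_t,\dot\xi_t)$ almost everywhere. Integrate, and use $J_T\le J$.

*Step 2: if $J(\xi)\le\ell<\beta$, then $\xi_t\xrightarrow{\mathcal N_\ell}\xi_0$ for all $t\ge0$.*

Partition $K$ into finitely many Borel cells of diameter at most $\vartheta$. Draw an arrow from $E$ to $E'$ if some $\zeta$ with $J(\zeta)\le\ell$ has $\zeta_0\in\overline E$ and $\zeta_2\in\overline{E'}$. Let $G$ be a union of cells that no arrow leaves. The large deviation upper bound gives, for some $\kappa>0$ and large $n$,
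$$\mathbb P_n(\zeta_0\in G,\ \zeta_2\notin G)\le e^{-(\ell+\kappa)/\varepsilon}.\tag{6}$$
This estimate holds for every finite $\ell$. By (5), the probability of entering $G$ exceeds that of leaving it by at most $e^{2\lambda}-1$. Since $\ell<\beta$, the event $\{\zeta_0\notin G,\ \zeta_2\in G\}$ also satisfies (6), with a smaller $\kappa$.

The paths with $|\zeta_0-\xi_0|<\vartheta$ and $|\zeta_2-\xi_2|<\vartheta$ have probability at least $e^{-(\ell+o(1))/\varepsilon}$. Along a subsequence, the same holds for those among them that go from one fixed cell $E$ to one fixed cell $E'$. Take for $G$ the union of $E'$ and the cells reachable from it. The bound on entering $G$ forces $E\subset G$.

For $t\le1$, start with the move $(\sigma_t\xi,2-t)$ and follow the arrows from $E'$ to $E$. This is a $3\vartheta$-chain from $\xi_t$ to $\xi_0$. Larger $t$ follow by shifting and transitivity.

*Step 3: a landscape.*

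Define
$$R(x,y)=\beta\wedge\inf\{\ell:\ y\xrightarrow{\mathcal N_\ell}x\}.$$
By Lemma 3.1, $R$ is l.s.c. and a finite infimum is attained. Step 2 and transitivity give
$$R(\xi_0,\xi_t)\le J_t(\xi),\qquad R(x,\xi_t)\le R(x,\xi_0)\vee J(\xi).\tag{7}$$
The first inequality and Step 1 show that $\mathcal N_\ell\subset\mathcal M_\ell(R)$ for every finite $\ell$. This proves (L2).

For (L1), let $\ell=R(x,y)<\infty$ and $p\in D^-R(x,\cdot)(y)$. If $\ell=\beta$, then $y$ maximizes $R(x,\cdot)$ on $K$. So $p$ is zero or an outward normal, and $H^-(y,p)\le0$.

If $\ell<\beta$, then $V:=\min\{J(\xi):\xi_0=y\}\le\ell$. By (7), uniformly over paths starting at $y$,
$$p\cdot(\xi_s-y)\le(J(\xi)-\ell)^++o(s)\le J(\xi)-V+o(s).$$
Now estimate the integral of $e^{p\cdot(\xi_s-\xi_0)/\varepsilon}$ over $\{|\xi_0-y|\le\rho\}$. Lemma 2.1 bounds it from below, and Varadhan's lemma from above. This yields
$$-V+sH^-(y,p)-Cs(s+\rho)|p|\le\max_{|\xi_0-y|\le\rho}\big[p\cdot(\xi_s-\xi_0)-J(\xi)\big].$$
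By compactness, the limit of the right side as $\rho\to0$ is at most $-V+o(s)$. Cancel $V$, divide by $s$ and let $s\to0$. We get $H^-(y,p)\le0$.

*Step 4: the support.*

Every $x\in\operatorname{supp}m_\gamma$ is the start of a path with $J=0$, because its neighborhoods have masses bounded below. Hence $R(x,x)=0$ by (7). This completes the proof for $\beta=\infty$.

Let $\beta<\infty$. We may assume that the laws of the unshifted paths $X$ converge to some $\nu$. Each $\zeta\in\operatorname{supp}\nu$ starts at $x_0$. Small values of $\tau$ give every neighborhood of $\zeta$ a $\mathbb P_n$-mass of order at least $\lambda$, so $J(\zeta)\le\beta$. Therefore $x_0\xrightarrow{\mathcal N_\beta}z$ for all $z$ in
$$Z=\{\zeta_t:\ \zeta\in\operatorname{supp}\nu,\ 1\le t\le3\}.$$

Use the graph of Step 2 with $\ell=\beta$. Let $G$ be the union of the cells whose closure meets $Z$ and of all cells reachable from these. Then $G$ contains a relative neighborhood of $Z$, so $\mathbb P(X_t\notin G)\to0$ for $1\le t\le3$. Splitting according to $\tau\le2$ or $\tau>2$ gives
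$$\mathbb P_n(\zeta_1\notin G)=o(\lambda)+e^{-2\lambda}\,\mathbb P_n(\zeta_3\notin G).$$
By (5) and (6),
$$\mathbb P_n(\zeta_3\notin G)\le\mathbb P_n(\zeta_1\notin G)+o(\lambda).$$
Together these give $(1-e^{-2\lambda})\mathbb P_n(\zeta_3\notin G)=o(\lambda)$. Hence $\mathbb P_n(\zeta_3\in G)\to1$, and (5) gives $m_\gamma(\overline G)=1$.

Every point of $\overline G$ is the end of a $\vartheta$-chain from $x_0$ in $\mathcal N_\beta\subset\mathcal M_\beta(R)$. Since $\vartheta$ is arbitrary, $\operatorname{supp}m_\gamma\subset S_\beta$. $\square$

### 4.2. Estimates on the Dual Test Functions

Fix $\delta\in(0,\delta_0]$ and $r\in(0,1)$, with $r/\delta$ below a small constant depending only on the data. Constants $C_r$ may also depend on $r$ and $\delta$. We write $A=A^\delta$.

Let $h\in C^1(K\times I)$ satisfy
$$\mathcal U^{u;\varepsilon}h\ge-2\ \text{ for all }u,\qquad |h|\le1/\lambda\ \text{ if }\beta<\infty.\tag{8}$$
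All estimates below are uniform in such $h$. Set
$$h_\rho(x)=\max\{h(y,i):\ y\in K,\ |y-x|\le\rho,\ i\in I\}.$$
By Dynkin's formula, every controlled process started at $(x,i)$ satisfies
$$h(x,i)\le2s+\mathbb E\,h(X_s,Y_s).\tag{9}$$

Our goal is to bound the oscillation of $h$ by the landscape. The first lemma enlarges the radius in such a bound at a negligible price.

**Lemma 4.1.** *Let $\eta>0$. For small $\varepsilon$, the following holds for every barrier $W$, every $k\in\mathbb R$ and every $M\ge0$. If $h_r\le k+Me^{W/\varepsilon}$ on $\{W<\infty\}$, then $h_{2r}\le k+2+Me^{(W+\eta)/\varepsilon}$ on that set.*

**Proof.** Let $\Gamma(d)=(d^+)^2/(r/2-d)$ for $d<r/2$, and $\Gamma(d)=\infty$ otherwise. For $t\in[0,1]$, put $\rho_t=2r-3rt/2$ and
$$W_t(x)=\min_{y\in K}\big[W(y)+\Gamma(|x-y|-\rho_t)\big].$$
Suppose that $W_t(x)<\infty$, with minimizer $y$. Put $d=|x-y|-\rho_t$ and $p=\Gamma'(d)(x-y)/|x-y|$, with $p=0$ if $d\le0$. Then $p\in D^-W(y)$, so some feedback $a$ has $H^a(y,p)\le-\delta|p|$. Since $|x-y|\le3r$, Lemma 2.1 gives $H^a(x,p)\le-\frac34\delta|p|$. Use $a$ for a short time $s$, starting from $x$ in any regime.

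If $|p|\ge4\bar q/\delta$, then (3) gives $p\cdot f(x,i,a_i)\le-\delta|p|/2$ for all $i$. Hence
$$|X_s-y|\le|x-y|-\delta s/2+C_rs^2,$$
and $W_{t+s}(X_s)\le W_t(x)$ almost surely.

If $|p|<4\bar q/\delta$, then $d$ stays a fixed distance below $r/2$. Taylor's formula gives
$$W_{t+s}(X_s)\le W_t(x)+p\cdot(X_s-x)+\tfrac32rs|p|+C_rs^2 .$$

In both cases $W_{t+s}(X_s)$ is finite and, by Lemma 2.1,
$$\varepsilon\log\mathbb E\,e^{W_{t+s}(X_s)/\varepsilon}\le W_t(x)+C_r(s^2+\varepsilon)\le W_t(x)+\eta s,$$
provided that $s=1/n$ is small and $\varepsilon\le s^2$.

The hypothesis gives $h_0\le k+Me^{W_1/\varepsilon}$ on $\{W_1<\infty\}$. Backward induction with (9) gives $h_0\le k+2+Me^{(W_0+\eta)/\varepsilon}$ on $\{W_0<\infty\}$. Finally, $W_0(x)\le W(y)$ whenever $|x-y|\le2r$. $\square$

The margin also gives a strict gain in the odds of failure of a short step, even when its action is zero. By *time sharing* we mean using at most $N+2$ feedbacks $a_k$ in succession, for fractions $\omega_k$ of the step.

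**Lemma 4.2.** *There are $c_1,s_0>0$ such that the following holds for $s\le s_0$ and $\varepsilon\le s^2$. For a process started at $(x,i)$, write $P=\mathbb P(|X_s-x-sv|\le rs/4)$.*

*(i) If $v=\sum\omega_k\bar f^{a_k}(x)$, time sharing gives $1-P\le e^{-c_1s/\varepsilon}$.*

*(ii) If $0\le b\le\bar q$ and $p\cdot v-H^+(x,p)+\frac\delta2|p|\le b$ for all $p$, some control gives*
$$(1-P)/P\le e^{(b-c_1)s/\varepsilon}.$$

**Proof.** For any time sharing, put $G=\sum\omega_kH^{a_k}(x,\cdot)$. By Lemma 2.1,
$$\big|\varepsilon\log\mathbb E\,e^{p\cdot(X_s-x)/\varepsilon}-sG(p)\big|\le C_rs^2\qquad\text{for }|p|\le1+2\bar q/\delta .$$
For $|p|\le2\bar q/\delta$, let $\mathbb P^p$ be the law tilted by $e^{p\cdot(X_s-x)/\varepsilon}$. Apply Chebyshev's inequality in the $2N$ coordinate directions, with a further tilt of size $\kappa\le1$. This bounds the probability below by
$$2N\exp\Big(\frac s\varepsilon\Big[-\frac{\kappa r}{8\sqrt N}+C_r\kappa^2+C_rs\Big]\Big).$$
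Choosing $\kappa$ and then $s_0$ small, we find $c'>0$ such that
$$\mathbb P^p\big(|X_s-x-s\nabla G(p)|>rs/8\big)\le e^{-c's/\varepsilon}\le\tfrac12 .\tag{10}$$
Taking $p=0$ proves (i).

For (ii), let $p$ maximize $p\cdot v-H^+(x,p)$. The hypothesis ensures that a maximizer exists and that $|p|\le2\bar q/\delta$. Since $v\in\partial_pH^+(x,p)$, there is a time sharing among maximizing feedbacks with $\nabla G(p)=v$ and $G(p)=H^+(x,p)$.

Fix $\kappa'>0$ such that $|p|\le\kappa'$ implies $|\nabla G(p)-\nabla G(0)|\le r/8$, for every $x$ and every time sharing. If $|p|\le\kappa'$, then (10) for the untilted law gives $(1-P)/P\le2e^{-c's/\varepsilon}$. If $|p|>\kappa'$, undoing the tilt in (10) gives
$$\varepsilon\log(1/P)\le s\big(p\cdot v-G(p)\big)+rs|p|/8+C_rs^2\le s\big(b-\delta\kappa'/4+C_rs\big).$$
Both cases imply (ii), after decreasing $c_1$ and $s_0$. $\square$

From now on, we also require $s_0\le r$ and $\bar vs_0\le r$.

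**Lemma 4.3.** *There is $c>0$ such that the following holds for small $\varepsilon$. Let $(\xi,T)$ be a move with $A_{0,T}(\xi)\le\ell<\infty$, and let $M\ge1$. If*
$$h_{2r}(\xi_t)\le h_r(\xi_0)+Me^{(\ell-A_{t,T}(\xi))/\varepsilon}\qquad\text{for all }t\in[0,T],$$
*then*
$$h_r(\xi_0)-h_{3r/4}(\xi_T)\le C_r\big(1+Me^{(\ell-c)/\varepsilon}\big).$$

**Proof.** Fix an integer $n\ge2/s_0$. Put $s=T/n$, $c=c_1/n$, $t_k=ks$, and
$$\rho_k=r(1-t_k/4),\qquad \ell_k=\ell-A_{t_k,T}(\xi),\qquad D_k=\big(h_r(\xi_0)-h_{\rho_k}(\xi_{t_k})\big)^+ .$$
Thus $D_0=0$, $\ell_k\ge0$ and $0\le\ell_{k+1}-\ell_k\le\bar qs$.

Let $(x,i)$ attain $h_{\rho_k}(\xi_{t_k})$. Choose $v$ within $r/2$ of $(\xi_{t_{k+1}}-\xi_{t_k})/s$ such that
$$|x+sv-\xi_{t_{k+1}}|\le\rho_k-rs/2.$$
Average the inequality $p\cdot\dot\xi-H^+(\xi,p)+\delta|p|\le L^\delta(\xi,\dot\xi)$ over the step, where $|\xi_t-x|\le2r$. This gives the hypothesis of Lemma 4.2(ii), with $b=(\ell_{k+1}-\ell_k)/s$.

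On success, $X_s$ is within $\rho_{k+1}$ of $\xi_{t_{k+1}}$. On failure, it is still within $2r$ of $\xi_{t_k}$. By (9),
$$h_{\rho_k}(\xi_{t_k})\le2+P\,h_{\rho_{k+1}}(\xi_{t_{k+1}})+(1-P)\big(h_r(\xi_0)+Me^{\ell_k/\varepsilon}\big).$$
Rearranging and using the bound on $(1-P)/P$, we get
$$D_{k+1}\le\big(1+e^{(\ell_{k+1}-\ell_k-c)/\varepsilon}\big)(D_k+2)+Me^{(\ell_{k+1}-c)/\varepsilon}.$$
Induction over the $n$ steps gives $D_k\le C_r(1+Me^{(\ell_k-c)/\varepsilon})$. Since $\ell_n=\ell$ and $\rho_n\le3r/4$, the lemma follows. $\square$

Lemma 4.1 loses an arbitrarily small exponent, while Lemma 4.3 gains a fixed one. This lets us close the estimate.

**Proposition 4.1.** *Let $R=R^\delta_\beta$ and $\eta>0$. For small $\varepsilon$,*
$$h_{2r}(y)\le h_r(x)+e^{(R(x,y)+3\eta)/\varepsilon}\qquad\text{for all }x,y\in K.\tag{11}$$
*If $\beta<\infty$, then also*
$$\lambda\big(h_r(x_0)-h_r(x)\big)\le o(1)\qquad\text{uniformly for }x\in S^\delta_\beta.\tag{12}$$

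**Proof.** We may assume $3\eta<c$. Let $M\ge0$ be the least number such that
$$h_r(y)-h_r(x)\le Me^{R(x,y)/\varepsilon}\qquad\text{whenever }R(x,y)<\infty .$$
It is finite because $h$ is bounded. Put $M'=2+Me^{\eta/\varepsilon}$. By (L1) and Lemma 4.1,
$$h_{2r}(y)\le h_r(x)+M'e^{R(x,y)/\varepsilon}.\tag{13}$$
Hence Lemma 4.3 applies, with $M'$, to every move in $\mathcal M_\ell(R)$.

Suppose that $y\xrightarrow{\mathcal M_\ell(R)}x$, and take an $(r/8)$-chain. Partition $K$ into cells of diameter at most $r/8$. Keep the first move. After each retained move, skip to the last move that starts in the same cell as its successor. This leaves an $(r/4)$-chain with at most $C_r$ moves. Since $h_{3r/4}(z)\le h_r(z')$ for $|z-z'|\le r/4$, summation gives
$$h_r(y)-h_r(x)\le C_r\big(1+M'e^{(\ell-c)/\varepsilon}\big).\tag{14}$$

By (L2), this applies with $\ell=R(x,y)$ whenever $R(x,y)<\beta$. If $R(x,y)=\beta<\infty$, then (8) bounds the left side by $2/\lambda\le e^{(\beta+\eta)/\varepsilon}$. The minimality of $M$ now gives
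$$M\le e^{\eta/\varepsilon}+C_r\big(3+Me^{(\eta-c)/\varepsilon}\big).$$
For small $\varepsilon$ the term containing $M$ on the right is absorbed, and $M'\le e^{3\eta/\varepsilon}$. So (13) gives (11). Taking $y=x_0$ and $\ell=\beta$ in (14) gives (12), by (A4). $\square$

### 4.3. Second Main Result: Sufficiency of the Support Condition

**Theorem 4.2.** *Under (A1)–(A4), $\Theta^\delta_\beta\subset\liminf_{\varepsilon\to0}\Theta^\varepsilon$ for every $\delta\in(0,\delta_0]$.*

**Proof.** Fix $\gamma\in\Theta_\beta^\delta$. Every subsequential Hausdorff limit of $\Theta^\varepsilon$ is convex and compact. By separation, it suffices to show that
$$\limsup_{\varepsilon\to0}\Lambda^\varepsilon_g\le\int g\,d\gamma\tag{15}$$
for Lipschitz $g$ with $0\le g\le1$. We count $g$ among the data.

*Step 1: a test function.*

By (1), there are $\varphi\in C^1$ and $\mu\in[0,1]$ with $\mu\ge\Lambda_g^\varepsilon-\varepsilon$ and
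$$\mu\le g+\mathcal U^{u;\varepsilon}\varphi+\lambda(\varphi(z_0)-\varphi).$$
If $\lambda=0$, put $h=\varphi$ and $w\equiv\mu$.

If $\lambda>0$, the function $w_0=\mu+\lambda(\varphi-\varphi(z_0))$ satisfies $\mathcal U^{u;\varepsilon}w_0\ge\lambda(w_0-g)$. The maximum principle gives $w_0\le1$. Let $\Psi(t)=t$ for $t\ge0$ and $\Psi(t)=e^t-1$ for $t<0$. This function is convex, with $0\le\Psi'\le1$ and $t\Psi'(t)\ge\Psi(t)$. Hence $w=\Psi(w_0)$ satisfies the same inequality as $w_0$. Put $h=w/\lambda$.

In both cases
$$\mathcal U^{u;\varepsilon}h\ge w-g,\qquad|w|\le1,\qquad w(z_0)=\mu .\tag{16}$$
In particular, (8) holds.

*Step 2: following an averaged path.*

The field $\bar f_\gamma$ is bounded and $\operatorname{div}(\bar f_\gamma m_\gamma)=0$. The superposition principle [18, Theorem 8.2.1] provides a random path $\xi$ with $\dot\xi=\bar f_\gamma(\xi)$, such that $\xi_t$ has law $m_\gamma$ for every $t\in[0,1]$.

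Take $s=s_0$ and fix a typical realization of $\xi$. Then $\xi_0\in S_\beta^\delta$. Let $(x,i)$ attain $h_r(\xi_0)$, and put
$$v_0=\frac{\xi_s-\xi_0}s,\qquad g_0=\frac1s\int_0^s\bar g_\gamma(\xi_t)\,dt .$$
The functions $\bar f^a,\bar g^a$ are Lipschitz, uniformly in $a$. By (2) and the margin condition, some point of $F_g(x)$ lies within $Cr$ of $(v_0,g_0)$, and $\bar B(v_0,\delta-Cr)\subset F(x)$.

Choose $v$ with $|v-v_0|\le r/2$ and $|x+sv-\xi_s|\le r-rs/2$. Mix the point just found with another point of $F_g(x)$, of weight at most $Cr/\delta$, to correct its velocity to $v$. We obtain $(v,g_1)\in F_g(x)$ with $g_1\le g_0+Cr/\delta$.

Run the corresponding time sharing from $(x,i)$. The Poisson equations of the chains frozen at $x$ give
$$\mathbb E\int_0^sg\,dt\le sg_1+C(s^2+\varepsilon).$$
By Lemma 4.2(i) and (11), with $3\eta<c_1s$,
$$\mathbb E\,h(X_s,Y_s)\le P\,h_r(\xi_s)+(1-P)\,h_r(\xi_0)+o(1),\qquad P=1-o(1).$$

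*Step 3: conclusion.*

Apply Dynkin's formula to $e^{-\lambda t}h$ and use (16). This gives
$$h(x,i)+s\,w(x,i)\le\mathbb E\int_0^sg\,dt+\mathbb E\,h(X_s,Y_s)+O(\lambda).$$
Moreover $w(x,i)\ge\mu-o(1)$. This is trivial if $\lambda=0$, and follows from (12) otherwise. Combining these estimates and dividing by $P$, we get
$$h_r(\xi_0)-h_r(\xi_s)\le s\,(g_0-\mu+Cr/\delta)+o(1),$$
uniformly in the realization.

The left side has mean zero, and $g_0$ has mean $\int g\,d\gamma$. Hence $\limsup\mu\le\int g\,d\gamma+Cr/\delta$. Letting $r\to0$ proves (15). $\square$

### 4.4. Convergence and Support Conditions for Optimality

For $0\le\alpha<\delta_0$, consider the system with the same rates, controls $(u,u')\in U\times\bar B(0,\alpha)$, and drift $f(x,i,u)+u'$. It satisfies (A1)–(A3). We mark its objects by $[\alpha]$, and regard all measures and costs as defined on $K\times I\times U\times\bar B(0,\delta_0)$.

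**Theorem 4.3.** *Assume (A1)–(A4).*

*(i) For every $\alpha\in(0,\delta_0)$ outside a countable set, $\Theta^\varepsilon[\alpha]\to\Theta_\beta[\alpha]$ in the Hausdorff sense. For a given system, the exceptional set depends only on $\beta$ and $x_0$.*

*(ii) Without exception,*
$$\Theta_\beta=\bigcap_{\alpha>0}\liminf_{\varepsilon\to0}\Theta^\varepsilon[\alpha]=\bigcap_{\alpha>0}\limsup_{\varepsilon\to0}\Theta^\varepsilon[\alpha].$$

**Proof.** We have $H^\pm[\alpha]=H^\pm\pm\alpha|p|$ and $F[\alpha]=F+\bar B(0,\alpha)$. Hence $\Theta_\beta[\alpha]$ increases with $\alpha$. For small $\delta>0$, the landscapes of system $\alpha$ with margin $\delta$ are those of system $\alpha-\delta$ with margin $0$. So $\Theta_\beta[\alpha-\delta]\subset\Theta^\delta_\beta[\alpha]$. Theorems 4.1 and 4.2 now give, for $\alpha'<\alpha$,
$$\Theta_\beta[\alpha']\subset\liminf\Theta^\varepsilon[\alpha]\subset\limsup\Theta^\varepsilon[\alpha]\subset\Theta_\beta[\alpha].\tag{17}$$

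Take a countable dense family of costs $g$. The monotone functions $\alpha\mapsto\min_{\Theta_\beta[\alpha]}\int g\,d\gamma$ are all continuous outside one countable set. At such an $\alpha$, separation shows that $\bigcup_{\alpha'<\alpha}\Theta_\beta[\alpha']$ is dense in $\Theta_\beta[\alpha]$. This proves (i).

As $\alpha\downarrow0$, the functions $R_\beta[\alpha]$ increase to an l.s.c. function $R$, which satisfies (L1) for the original system. The actions increase to $A^0$. Thus the closed sets $\mathcal M_\ell(R_\beta[\alpha])$ of system $\alpha$ decrease to $\mathcal M_\ell(R)$. By Lemma 3.1, $R$ is a landscape and $\bigcap_{\alpha>0} S_\beta[\alpha]\subset S_\beta$. Hence $\bigcap_{\alpha>0}\Theta_\beta[\alpha]=\Theta_\beta$, and (17) gives (ii). $\square$

We obtain a dual formula and an optimality criterion in which $\varepsilon$ no longer appears. Call $\gamma^\varepsilon\in\Theta^\varepsilon$ *asymptotically optimal* if $\int g\,d\gamma^\varepsilon-\Lambda^\varepsilon_g\to0$.

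**Corollary 4.1.** *Suppose that $\Theta^\varepsilon\to\Theta_\beta$, as for the systems of Theorem 4.3(i). Then, for every continuous $g$,*
$$\lim_{\varepsilon\to0}\Lambda_g^\varepsilon=\min_{\gamma\in\Theta_\beta}\int g\,d\gamma=\sup_{\psi,\chi}\ \min_{S_\beta\times I\times U}\big[g+f\cdot\nabla\psi+Q^u\chi\big].$$
*Suppose that $(\psi,\chi)$ attains the supremum. Then $\gamma\in\bar\Theta$ is the limit of an asymptotically optimal family if and only if it is carried by the points of $S_\beta\times I\times U$ where the last minimum is attained.*

**Proof.** The second equality is the minimax theorem on $\mathcal P(S_\beta\times I\times U)$. By convergence of the sets, the limits of asymptotically optimal families are exactly the minimizers in $\Theta_\beta$. Finally, the bracket has the same integral as $g$ against every $\gamma\in\bar\Theta$. $\square$

### 4.5. An Example With Controlled Rates

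The two inclusions can determine the limit value even when the drift is not controlled. Take $K=[-4,4]$, $I=\{-1,1\}$, $U=[-\bar u,\bar u]$ with $0<\bar u<1$, and $x_0=0$. Let
$$f(x,i)=f_0(x)+i,\qquad q_{i,-i}=1-iu,\qquad g(x)=-\min\{x^2,(2-|x|)^+\},$$
where $f_0$ is odd and Lipschitz, $f_0(x)=x$ on $[0,3]$, and $f_0(4)=-2$.

On $[-3,3]$ one has $F(x)=[x-\bar u,x+\bar u]$. In dimension one, every $\gamma\in\bar\Theta$ has $\bar f_\gamma=0$. The averaged linear program therefore has value $-\bar u^2$.

Put $\bar p(y)=2(\bar u-y)/(1-y^2)$ for $-1<y\le\bar u$, and $\bar p(y)=0$ for $y>\bar u$. For $0\le x\le\bar u$, let
$$B(x)=\int_x^{\bar u}\bar p(y)\,dy=(1+\bar u)\log\frac{1+\bar u}{1+x}+(1-\bar u)\log\frac{1-\bar u}{1-x}.$$

**Proposition 4.2.** *If $0<\beta<B(0)$, then $\Lambda_g^\varepsilon\to-x_\beta^2$, where $B(x_\beta)=\beta$. If $\beta>B(0)$, then $\Lambda^\varepsilon_g\to0$.*

**Proof.** For $|y|<1$, the matrix defining $H^a(y,p)$ has determinant
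$$p\big[q_{1,-1}(1-y)-q_{-1,1}(1+y)-p(1-y^2)\big].$$
Also $H^a(y,p)\ge p(y-\bar u)$ for $p\ge0$ and $|y|\le3$. Hence, on $(-1,3)$, the inequality $H^-(y,p)\le0$ forces $p\le\bar p(y)$. Conversely, the feedback $a\equiv-\bar u$ has $H^a(y,p)<0$ for $0<p<\bar p(y)$.

Let $x\in S_\beta\cap[0,2]$. Paths of finite action move to the right with speed at least $1$ on $[2,3]$. Thus no fine chain leads from $3$ to $x$, and $R_\beta(x,3)=\beta$. By (L1), the l.s.c. function $y\mapsto R_\beta(x,y)-\int_0^y\bar p$ has no positive subgradient on $(-1,3)$, so it is nonincreasing. Since $R_\beta(x,x)=0$, we get $\beta\le\int_x^3\bar p$.

By symmetry, $S_\beta\cap[-2,2]$ is contained in $[-x_\beta,x_\beta]$ if $0<\beta<B(0)$, and is empty if $\beta>B(0)$. Theorem 4.1 gives the lower bound in the first claim, and the second claim.

Now let $0<x_1<x_\beta$. Choose $x_2\in(x_1,\bar u)$ and $\kappa<1$ with $\kappa\int_{x_1}^{x_2}\bar p=\beta$. Put
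$$W(y)=\kappa\int_0^{|y|}\bar p\,\mathbf 1_{[x_1,x_2]},\qquad R(x,y)=W(x)\vee W(y).$$
By convexity of $H^a$, symmetry and (A3), $R$ satisfies (L1) with a small margin $\delta>0$. For $\ell<\beta$, the set $\{W\le\ell\}$ is an interval inside $[-x_2,x_2]$. Slow enough motions in it have zero action $A^\delta$ if $\delta$ is small. This gives (L2), and shows that $x_1\in S^\delta_\beta$.

The averaged equilibrium at $x_1$, with control $u=-x_1$, therefore belongs to $\Theta_\beta^\delta$. Theorem 4.2 gives $\limsup\Lambda^\varepsilon_g\le-x_1^2$. Let $x_1\uparrow x_\beta$. $\square$

Thus the optimal operating point retreats continuously from the edge of the controllable interval as the horizon grows.

**Remark 4.1.** The inclusion in Theorem 4.1 can be strict. Take $\bar u=0$ and $\beta=0$ above. There is no control, so $\Theta^\varepsilon$ is a singleton. Yet $\Theta_0$ contains both the equilibrium at $0$ and the equilibrium at the smallest positive zero of $f_0$.
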